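# WHEN TWO RECORDS SHARE A TIMESTAMP: THE MEMORY COST OF TIES IN INCIDENCE STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Role prediction on incidence streams has a finite sufficient state when the order of the records is known: with known kernels, $O(n^2)$ bits give the Bayes predictive on $n$ nodes. Many sources round their timestamps and lose this order. We show that ties between just two records let the same role process run arbitrary circuits on hidden bits. This holds for every copying weight in $(0,1)$ and all kernels with entries bounded below. In the worst case over schedules of joins and leaves, excess log-risk $\varepsilon$ per time block then takes $n^2/\varepsilon$ bits, up to factors polylogarithmic in $n/\varepsilon$. We prove this for $2^{-c\sqrt n}\le\varepsilon\le c(\log n)^{-7}$ when the schedule may react to observed roles, and for $1/n\le\varepsilon\le(\log n)^{-C}$ when it is fixed in advance. The lower bounds cover every streaming predictor, and a buffer of raw records matches them. One query at the end of an adaptive schedule can require $2^{\Omega(\sqrt n)}$ bits or, if one-way functions exist, circuits of superpolynomial size. Exposing the lost order makes this query easy and yet has vanishing protocol leakage.

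## 1 INTRODUCTION

A dynamic hypergraph can be recorded as a stream of joins and leaves, each join carrying a role. Anonymous (2026) studies a process $\mathcal M$ in which a joining node either draws its role from a Markov kernel or repeats the role it last held with one of the current members. Proposition 2 of that paper shows that, with known kernels, a state with a few entries per pair of nodes determines the Bayes predictive. The incidence state machine (ISM) proposed there maintains this state in one pass.

That guarantee concerns continuous time, where two joins never coincide. The same paper points out that timestamps are often rounded to days or years, and it groups equal timestamps into *time blocks*. It measures what a predictor gains from seeing inside the current block. It leaves open whether the state remains sufficient once the order inside past blocks is lost.

A tie looks harmless. If a node joins two hyperedges in one block, it is unclear which role it held last, and one might hope to replace each last role by a probability vector. We show that neither this repair nor any other summary of comparable size works on all streams. A tie writes one hidden bit into many pair entries. The copying rule then reveals sums of such bits, and these two operations suffice to compute on hidden data. The posterior can be made to store a table far larger than the state itself.

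Our contributions are as follows. Throughout, the copying weight lies in $(0,1)$ and the kernels are known and bounded below.

- We show that ties of two records, under an adaptive schedule of joins and leaves, evaluate any circuit on bits that the stream does not reveal (Theorem 2).
- We determine the worst-case memory for excess risk $\varepsilon$ as $n^2/\varepsilon$ up to polylogarithmic factors, in the ranges given in Theorem 1. The bound reaches $2^{\Omega(\sqrt n)}$ bits for adaptive schedules and nearly $n^3$ bits for schedules fixed in advance.
- We construct a query for which exposing the lost order has leakage $o(1)$, yet gains a constant over every predictor with $2^{c\sqrt n}$ bits. If one-way functions exist, another such query defeats every polynomial-size predictor (Corollary 1).

The schedules are worst-case constructions, while the roles are drawn from the model. We make no claim about typical schedules or real data.

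## 2 RELATED WORK

**Ties in event streams.** Batching and event order affect the evaluation of temporal link prediction (Lampert et al., 2026; Karpov et al., 2026). Process mining resolves uncertain orders probabilistically (van der Aa et al., 2020). Wang et al. (2026) characterize the event networks whose state is invariant to the order of ties. We ask instead what Bayes prediction costs when the data depend on an order that was not recorded.

**Memory for prediction.** The closest lower bound is Proposition 3(ii) of Anonymous (2026). It counts the $n^2$ pair-last roles and applies to exact readouts with restricted memory access. Ours allows error, applies to every predictor, and exceeds the size of the whole pair table. Sharan et al. (2018) show that a window of $\log(\text{number of states})/\varepsilon$ observations suffices for a hidden Markov model, and Proposition 1(ii) is a version of their argument. Their matching bound concerns window predictors on a specially built model. Here the role law is given, and only the schedule is chosen. Rounded filters need $O(\log(1/\varepsilon))$ bits for a fixed positive hidden Markov model (Feng & Meng, 2026). Boyen & Koller (1998) study factored approximations to filters whose coordinates become dependent.

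**Computing on hidden bits.** Our gates are classical analogues of gate teleportation (Gottesman & Chuang, 1999) and of parity encoding and fusion in linear optics (Knill et al., 2001; Browne & Rudolph, 2005; Gilchrist et al., 2005). Protecting a computation by XOR shares goes back to Ishai et al. (2003), and Lacerda et al. (2014) connect it to quantum fault tolerance. Our parity checks follow the graph constraints of Tseitin (1968). The final counting step is the standard index argument (Kremer et al., 1999), used as in bounded-storage cryptography (Maurer, 1992). Xu et al. (2020) explain why Shannon information and usable information can differ. The new step is to realize these mechanisms inside the role law, with ties as the only hidden variables.

## 3 INCIDENCE STREAMS WITH TIES

**Roles.** There are $n$ nodes, $n$ initially empty hyperedges and a finite role set $\mathcal C$ with $|\mathcal C|\ge2$. The *state* consists of each node's last role $\ell_v$, the pair-last role $\ell_{v|u}$ of each ordered pair, and the role $a_{v,e}$ of each node in each hyperedge. Each of these $2n^2$ entries may be "none".

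When $v$ joins $e$, let $U$ be the set of members $u$ with $\ell_{v|u}\ne\text{none}$. Its role is drawn from

$$\frac{\omega}{|U|}\sum_{u\in U}\delta_{\ell_{v|u}}+(1-\omega)K_v(\ell_v,\cdot),\tag{1}$$

or from $K_v(\ell_v,\cdot)$ if $U=\emptyset$. If the role is $a$, then $\ell_v$ and $a_{v,e}$ become $a$. For every other member $u$, we set $\ell_{v|u}\leftarrow a$ and $\ell_{u|v}\leftarrow a_{u,e}$. A leave resets $a_{v,e}$. This is the known-kernel role law of $\mathcal M$.

Unless stated otherwise, $0<\omega<1$ and all kernel entries are at least $\mu>0$. Constants, including $c$ and $C$, depend only on $\omega$, $\mu$ and $|\mathcal C|$. Logarithms are binary.

**Time blocks and schedules.** A block is one record or a *tie*: two records on distinct incidences, applied in a uniformly random order that is never reported. The *structure* of a block is its set of records without their roles.

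A *schedule* chooses the next structure from the observed stream and a private random seed. It is *oblivious* if it uses the seed only, and *adaptive* otherwise. Given the observed stream, the seed is independent of the hidden orders. The Bayes predictive $p_i$ of the roles in block $i$, given the past and that block's structure, therefore does not depend on the schedule.

**Risk and memory.** A *$B$-bit predictor* keeps $B$ bits between blocks. It outputs a law $q_i$ from these bits and the structure of block $i$, and it updates them after seeing the roles. Both maps are arbitrary and may depend on $i$. Its *excess risk* over $T$ blocks is

$$\frac1T\sum_{i=1}^T\mathbb E\,\mathrm{KL}(p_i\,\|\,q_i).$$

Our lower bounds extend to randomized predictors by fixing their random bits. They charge only single-record blocks, so they also hold when roles are scored one record at a time.

**Relation to $\mathcal M$.** Set the join and leave coefficients of $\mathcal M$ to zero, let edits arrive at unit rate, and round times to any grid, however fine. The structure is then independent of the roles, and every structure we use has positive probability.

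In each tie of our constructions, one node joins two hyperedges with the same members. Exchanging the two times preserves the density of the structure, so these orders are independent and uniform. An oblivious lower bound is thus a bound for rounded $\mathcal M$ conditional on who joins and leaves. An adaptive lower bound shows that no small predictor is close to the Bayes predictive on every history of rounded $\mathcal M$.

## 4 WHAT A PREDICTOR NEEDS WHEN ORDER IS LOST

### 4.1 Sufficient memory

**Proposition 1** (Upper bounds). *Let $0<\varepsilon\le1$. For every schedule and horizon:*

*(i) If there are no ties, or their orders are exposed, $O(n^2)$ bits give the Bayes predictive.*

*(ii) With ties, $O(n^2\varepsilon^{-1}\log n)$ bits give excess risk at most $\varepsilon$.*

*(iii) If $\omega=0$, then $O(n\log(2/\varepsilon))$ bits suffice. If each kernel has identical rows and no hyperedge exceeds two members under either order of a tie, then $O(n^2\log(2/\varepsilon))$ bits suffice.*

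The predictor in (ii) stores only recent raw records. Part (iii) shows that the blow-up below needs copying and, for kernels with identical rows, groups larger than pairs. All proofs are in Appendix A.

### 4.2 Necessary memory

**Theorem 1** (Memory cost of ties). *There are $c,C>0$ such that the following holds for all $n\ge C$, with $L=\log(n/\varepsilon)$.*

*(i) Let $2^{-c\sqrt n}\le\varepsilon\le c(\log n)^{-7}$. There are a horizon and an adaptive schedule, with hyperedges of at most $CL$ members, on which every predictor with excess risk at most $\varepsilon$ has*

$$B\ge\frac{c\,n^2}{\varepsilon L^7}.$$

*(ii) Let $1/n\le\varepsilon\le(\log n)^{-C}$. There are a horizon and an oblivious schedule, with hyperedges of at most $L^C$ members, on which every such predictor has $B\ge c\,n^2/(\varepsilon L^C)$.*

Together with Proposition 1(ii), this fixes the worst-case memory up to a power of $L$ in both ranges. Without ties, $O(n^2)$ bits remove the excess risk entirely. With ties, no state, learned or designed, improves on a buffer of raw records by more than that power of $L$.

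### 4.3 Protocol leakage

Anonymous (2026) defines the leakage of an exposure $Z$ at a query with target $a$ as $\Lambda(Z)=I(a;Z\mid\mathcal F^+)$. Here $\mathcal F^+$ contains the observed history and the structure of the query. Zero leakage means that $Z$ is useless to the Bayes predictor.

**Corollary 1** (An exposure with vanishing leakage). *Let $Z$ be the orders of the past ties, exposed as they occur, and let $n\to\infty$.*

*(i) For some $c>0$, there is an adaptive schedule ending in one query with $\Lambda(Z)=o(1)$, at which every predictor with $2^{c\sqrt n}$ bits and no access to $Z$ has excess risk at least $\omega^2/2-o(1)$.*

*(ii) Assume that one-way functions secure against polynomial-size circuits exist. Then there is an adaptive schedule of polynomial length ending in one query with $\Lambda(Z)=o(1)$, at which every polynomial-size circuit that reads the whole history, but not $Z$, has excess risk at least $\omega^2/2-o(1)$.*

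With $Z$, the $O(n^2)$-bit state attains at most the Bayes loss in both cases. Small leakage therefore does not certify that a protocol leaves the scores of feasible models unchanged.

## 5 COMPUTING WITH TIES

**Sum programs.** A *sum program* has three instructions. It can draw a *coin*, which is a hidden uniform bit. It can drop a coin. It can *announce* the number of ones in a set of at most $r$ coins.

Coins live in *banks* of capacity $\lfloor n/2\rfloor$. Each sum uses coins of one bank, and each coin enters at most 30 sums. Instructions may depend on the seed and on earlier announcements, which together form the *view*. We implement these instructions by joins and leaves, with an accuracy parameter $t$.

**Banks.** We take $\lfloor n/2\rfloor$ nodes as *carriers*, shared by all banks. A bank has two hyperedges $e_0,e_1$, its *anchors*, and $k$ nodes of its own, its *readers*. The readers form $30r$ teams of $\Theta(r^2t)$ nodes each. Every reader $v$ joins $e_0$ and then $e_1$ and stays in both, with roles $b_{v,0}$ and $b_{v,1}$. It is *informative* if these roles differ.

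**Write.** To draw a coin, a carrier $u$ that holds no coin of the bank joins both anchors in one tie and then leaves them. The coin $z$ is the index of the anchor it joined later. Afterwards $\ell_{v|u}=b_{v,z}$ for every reader $v$ of the bank. The adaptive version repeats this step until the two roles of $u$ agree. The oblivious version performs it once.

**Read.** To sum a set $J$, its carriers enter an empty scratch hyperedge. We choose a team that has read no coin of $J$; at most $29r$ teams are excluded. Its readers join and leave one at a time, and then the carriers leave. If $J$ contains $s$ ones, reader $v$ draws its role from

$$\omega\Big[\Big(1-\frac{s}{|J|}\Big)\delta_{b_{v,0}}+\frac{s}{|J|}\,\delta_{b_{v,1}}\Big]+(1-\omega)K_v(\ell_v,\cdot).\tag{2}$$

The schedule estimates $s$ from these roles. We call a run *ideal* if the schedule is given the true sums instead.

**Lemma 1** (Ties run sum programs). *With $k=O(r^3t)$, this construction runs any sum program on at most $n/(2k)$ banks. Hyperedges have at most $k+1$ members. It takes $O(k)$ blocks per bank, $O(1)$ expected blocks per coin and $O(r^2t)$ blocks per sum.*

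*(i) In an ideal run of the adaptive version, the stream is a function of the view and of independent randomness.*

*(ii) In either version, the sums are decoded from the stream, with failure probability at most $2^{-t}$ per team and per sum. Without a failure, the real and ideal runs agree.*

*(iii) If the instructions depend on the seed only, the oblivious version is an oblivious schedule. Each coin is then independently* safe *with probability $\omega$. Part (i) holds once the view includes these flags and the values of all unsafe coins.*

A sum can reveal its coins outright, so we store each logical bit as the XOR of $t$ coins, its *shares*. We call these shares a *register*. A register is *uniform* if its shares are uniformly distributed subject to their XOR.

**Theorem 2** (Hidden computation). *Let $3\le t\le cn$, with $t-1$ a power of two. Take at most $cn/t$ straight-line programs, chosen by the seed, each holding at most $cn/t$ bits at a time. Their gates have at most three inputs and three outputs, and they have at most $s$ gates and input bits in total.*

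*There is an adaptive schedule, with hyperedges of at most $Ct$ members, whose run is within total variation $Cst^22^{-t}$ of a process with the following properties.*

*(i) It takes at most $Cst^3$ blocks in expectation.*

*(ii) The input $X$ is uniform and independent of the seed and the stream.*

*(iii) Given $X$, the seed and the stream, the outputs are held in independent uniform registers, whose shares can still be read.*

For linear operations the schedule need not adapt. A *check* reveals the XOR of at most three logical bits.

**Lemma 2** (Oblivious checks). *Let the seed fix a list of $s$ checks on independent uniform logical bits, each bit occurring in at most three checks. They can be performed by a sum program whose instructions depend on the seed only. It uses $r=O(t^4)$, one register per bit, $O(t^4)$ working coins per bank and $O(t^{10})$ blocks per check.*

*The view of Lemma 1(iii) determines the check values. There is an event of probability $1-O(st^2e^{-ct})$ such that, given this event and the view, the logical bits are uniform on the solutions of the checks.*

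To prove Theorem 1, we evaluate many public random functions at hidden keys and reveal the keys and the values later. The Bayes predictor knows each value as soon as it sees the key. A predictor that has discarded most of the functions does not.

## 6 CONCLUSION

The sufficiency of the incidence state depends on knowing the order of the records. Ties of two records raise the worst-case memory from $O(n^2)$ bits at zero excess risk to about $n^2/\varepsilon$ bits at excess risk $\varepsilon$, in the ranges of Theorem 1. Three questions remain open: whether oblivious schedules can force superpolynomial memory, whether hyperedges of constant size suffice, and what ties cost on typical streams of $\mathcal M$.

## REFERENCES

Anonymous. Learning on dynamic hypergraphs from incidence streams. Submission to ICLR 2027, 2026.

X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *UAI*, 1998.

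D. E. Browne and T. Rudolph. Resource-efficient linear optical quantum computation. *Physical Review Letters*, 95, 2005.

P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

A. Gilchrist, A. J. F. Hayes, and T. C. Ralph. Efficient parity encoded optical quantum computing. arXiv:quant-ph/0505125, 2005.

D. Gottesman and I. L. Chuang. Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations. *Nature*, 402, 1999.

J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28, 1999.

Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *CRYPTO*, 2003.

I. Karpov, K. Koloskov, V. Kuleshov, and D. Ilvovsky. Interpreting timestamp permutations in dynamic link prediction. arXiv:2611.23753, 2026.

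E. Knill, R. Laflamme, and G. J. Milburn. A scheme for efficient quantum computation with linear optics. *Nature*, 409, 2001.

I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8, 1999.

F. G. Lacerda, J. M. Renes, and R. Renner. Classical leakage resilience from fault-tolerant quantum computation. arXiv:1404.7516, 2014.

M. Lampert, C. Blöcker, and I. Scholtes. From link prediction to forecasting: Addressing challenges in batch-based temporal graph learning. *TMLR*, 2026.

U. M. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. *Journal of Cryptology*, 5, 1992.

M. Naor. Bit commitment using pseudorandomness. *Journal of Cryptology*, 4, 1991.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *STOC*, 2018.

G. S. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

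H. van der Aa, H. Leopold, and M. Weidlich. Partial order resolution of event logs for process conformance checking. arXiv:2007.02416, 2020.

H. Wang, J. Bao, J. Wu, S. Zhou, and Y. Nie. Learning without clocks: Tie-invariant networks with minimal state for event order. arXiv:2610.37823, 2026.

Y. Xu, S. Zhao, J. Song, R. Stewart, and S. Ermon. A theory of usable information under computational constraints. In *ICLR*, 2020.

## A PROOFS

### A.1 Upper bounds

**Proposition 1.** (i) The state is a function of the observations and determines (1).

(ii) There are $2^H$ states, where $H=2n^2\log(|\mathcal C|+1)$. Extend the dynamics arbitrarily to structures that are illegal in a given state, and cut the stream into epochs of $\lceil H/\varepsilon\rceil$ blocks. The predictor stores the current epoch, at $O(\log n)$ bits per block. It predicts by Bayes' rule from a prior on the state at the start of the epoch. This prior is the known initial state in the first epoch and uniform in later ones.

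In a later epoch, its probability for the observed roles is at least $2^{-H}$ times their probability under the true starting state. Conditioning on that state can only lower the expected Bayes loss. Each later epoch therefore adds at most $H$ to the total excess, and at most $\varepsilon T/H$ such epochs begin.

(iii) For $\omega=0$, only the entries $\ell_v$ matter and records of different nodes commute. The posterior is thus a product over nodes.

In the second case the entries $\ell_v$ are irrelevant, and we claim that the posterior is a product over unordered pairs. A join reads and writes the entries of at most one pair. Two records on different hyperedges either concern the same pair or commute. Two records on one hyperedge concern at most one pair, by the size restriction. Hence each block preserves the product form.

In both cases a block updates at most two factors, each on $O(1)$ values. Round their probabilities up to a grid of mesh $\Theta(\varepsilon)$ and renormalize, so that no probability shrinks by more than a factor $2^{\varepsilon/2}$. After $i$ blocks, induction shows that the predictor's likelihood times its belief is at least $2^{-\varepsilon i}$ times the true joint likelihood of roles and state. Summing over states bounds the total excess by $\varepsilon i$. ∎

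### A.2 The constructions

**Lemma 1.** The sizes and block counts follow from the construction, once the number of attempts per coin is bounded.

*Writes.* The anchors have the same members, so the carrier's first role has the same law under both orders. If this role is $a$, all its pair-last roles with the readers become $a$. Its second role is then $a$ with probability $\omega+(1-\omega)K_u(a,a)$, again under both orders.

The adaptive version thus needs at most $1/\omega$ attempts in expectation. Its accepted order is uniform and independent of everything observed so far. In the oblivious version, call the coin safe if the second join uses the copying term of (1). This event has probability $\omega$, independently of the order and the past, and it makes the two roles equal.

*Reads.* A reader meets a carrier only in its own anchors and in the scratch hyperedge. A read overwrites only entries $\ell_{v|u}$ with $v$ in the chosen team and $u$ carrying a coin of $J$. Every team that has not read a coin therefore still holds it, which gives (2).

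*Parts (i) and (iii).* We generate the stream from the view. The set-up involves no coins. A carrier's roles depend only on its own entries, which are determined by its earlier roles and by the orders of ties in which its two roles differed. In the adaptive version these ties are rejected attempts, whose orders we sample independently. In the oblivious version they are unsafe coins, whose values are in the view. A reader's role follows (2), which depends on the coins only through the announced sum.

*Part (ii).* Given the past, each reader is informative with probability at least $(1-\omega)\mu$. By a Chernoff bound, a team has $\Omega(r^2t)$ informative readers except with probability $2^{-t}$. For an informative reader with role $a$, the variable

$$\frac{\mathbb I[a=b_{v,1}]-(1-\omega)K_v(\ell_v,b_{v,1})}{\omega}$$

has mean $s/|J|$ and lies in an interval of length $1/\omega$. Given the coins and the past, these variables are independent within a read. By Hoeffding's inequality, their average is within less than $1/(2r)$ of $s/|J|$ except with probability $2^{-t}$, provided the constant in the team size is large. Rounding recovers $s$. ∎

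**Theorem 2.** Give each program one bank and take $r=9$. We describe a sum program and count its draws and sums. Every preparation below is repeated with fresh coins until it succeeds. Its product is then independent of all announcements and of all other coins.

*Step 1: small relations.* Let $\Omega\subseteq\{0,1\}^m$, with $m\le27$ and $1\le|\Omega|\le8$. Draw coins $h_\rho$ for $\rho\in\Omega$ and coins $z_1,\dots,z_m$. Accept if

$$\sum_\rho h_\rho=1\qquad\text{and}\qquad z_i+\sum_{\rho:\rho_i=0}h_\rho=1\quad(i=1,\dots,m).$$

In an accepted assignment exactly one $h_\rho$ equals 1, and $z=\rho$. Hence $z$ is uniform on $\Omega$, and acceptance has constant probability. Drop the coins $h_\rho$, each of which has entered at most 28 sums.

*Step 2: shares.* Let $O_m$ be the uniform law on $m$ coins of odd parity. Let $z$ be a coin of some prepared state, and let $y$ be one coin of an independent sample of $O_m$, with $m\ge3$. Announce $z+y$, accept if it equals 1, and drop both coins.

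Acceptance has probability $1/2$ whatever the first state is. Upon acceptance, the other $m-1$ coins are uniform subject to having parity $1\oplus y=z$. Thus $z$ has been replaced by $m-1$ uniform shares.

Applied to two samples of $O_m$, this operation yields $O_{2m-2}$. Step 1 supplies $O_3$. The expected cost of $O_{2^j+2}$ satisfies $C_{j+1}\le4C_j+2$, so $O_{t+1}$ costs $O(t^2)$ instructions and $O(t)$ working coins.

Now apply the operation to all coordinates of a sample from Step 1, each with its own $O_{t+1}$, and restart unless all succeed. At expected cost $O(t^2)$, we obtain a uniform element of $\Omega$ held in independent uniform registers.

*Step 3: gates.* An input bit is a register of $t$ fresh coins. To apply $g:\{0,1\}^a\to\{0,1\}^b$ to registers holding $x$, prepare the relation

$$\Omega_g=\Big\{\big(u,\ (g(u\oplus d))_{d\in\{0,1\}^a}\big):u\in\{0,1\}^a\Big\}.$$

For each $i\le a$ and $j\le t$, announce the sum of the $j$th shares of $x_i$ and $u_i$. The parities of these announcements give $d=x\oplus u$. Keep the registers indexed by $d$, which hold $g(x)$. Drop the other registers of the relation and those of $x$. Every share enters at most two sums before it is dropped or output.

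Condition on $X$ and the earlier view. By induction, the live registers are independent and uniform. The new announcements involve only the registers of $x$ and $u$, so the retained registers remain independent and uniform.

It remains to find the law of the announcements $o\in\{0,1,2\}^t$ for one input $x_i$. The shares of $u_i$ are unconstrained uniform bits. If $o$ has $\nu\ge1$ entries equal to 1, exactly $2^{\nu-1}$ sharings of $x_i$ are consistent with it. Its probability is therefore

$$2^{\nu-1}\cdot2^{-(t-1)}\cdot2^{-t}=2^\nu4^{-t}.$$

This is its probability under $t$ independent $\mathrm{Bin}(2,\tfrac12)$ variables. The remaining outcomes have total mass $2^{-t}$ under both laws.

Up to total variation $3s2^{-t}$, the view is thus independent of $X$, and the output registers are independent and uniform. The program uses $O(st^2)$ instructions in expectation. Lemma 1 gives the remaining claims. ∎

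**Lemma 2.** Put $m=t^2+3$ and $M=\lceil72m^2/\omega\rceil$. For a set of coins, write $\|\cdot\|$ for its number of ones.

*Probes.* To *probe* a set $J$ of at most $m$ coins, draw three *masks* $M_1,M_2,M_3$ of $M$ coins each. Announce

$$\|J\|+\|M_1\|+\|M_2\|,\qquad\|M_1\|+\|M_3\|,\qquad\|M_2\|+\|M_3\|,$$

and drop the masks. Write $\|J\|=p+2\sigma$ with $p\in\{0,1\}$. The total of the three announcements has parity $p$. Moreover, the announcements are a function of $p$ and

$$\big(\|M_1\|+\sigma,\ \|M_2\|+\sigma,\ \|M_3\|-\sigma\big).\tag{3}$$

Condition on the safety flags and the unsafe mask coins, and suppose that each mask has at least $\omega M/2\ge36m^2$ safe coins. The mask weights are then independent shifted binomials. Each has a unimodal mass function $f$ with $\max f\le1/(6m)$, so

$$\sum_y\min_{0\le\sigma\le m}f(y-\sigma)\ \ge\ 1-m\sum_y\big(f(y)-f(y-1)\big)_+\ =\ 1-m\max f\ \ge\ \frac56.$$

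Since $(5/6)^3>1/2$, the law of (3) has the form $\frac12Q+\frac12Q_\sigma$, where $Q$ does not depend on $\sigma$. We may therefore generate the probe using an independent fair flag. If the flag is *quiet*, the announcements depend on $J$ only through $p$.

*Checks.* For each $1\le i<j\le t$, draw a *link* $E_{ij}$ of $t$ fresh coins. For each $j$, probe the set consisting of the $j$th shares of the checked bits and all links incident to $j$. Then drop the links. Every link coin occurs in two probes, so the XOR of the $t$ parities is the check value. A check uses $O(t^5)$ coins and $3t$ sums with $r=O(t^4)$, and hence $O(t^{10})$ blocks.

*Secrecy.* Call the flags *good* if three conditions hold:

- every mask has at least $\omega M/2$ safe coins;
- every link has a safe coin;
- every logical bit has a *distinguished* index $j$ such that its $j$th share is safe and probe $j$ is quiet in each of its checks.

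The indices of a bit qualify independently, each with probability at least $\omega/8$. A union bound shows that the flags are good except with probability $O(st^2e^{-ct})$.

Fix the seed and good flags. The shares and link coins are still independent and uniform. Let $\Phi$ list the parity of every probe, the unsafe shares and link coins, and all shares and link coins in probes that are not quiet. The view is a randomized function of $\Phi$.

Take any set of logical bits that meets every check in an even number of bits. Flip the distinguished share of each. If a check contains two flipped shares, at indices $i\ne j$, also flip a safe coin of that check's link between $i$ and $j$. All flipped coins are safe and occur only in quiet probes, and all probe parities are preserved.

This bijection fixes $\Phi$ and flips exactly the chosen logical bits. Any two solutions of the checks differ by such a set, so all solutions are equally likely. ∎

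### A.3 Lower bounds

**Lemma 3** (Lookups cannot be compressed). *Let a schedule have two phases of fixed lengths, and let $N\ge32$. Let $R$ be the seed and the stream of the first phase, and let $A$ be the roles of the second. Suppose that a function $S$ of $R$, with at most $ND/16$ bits, determines the structure of the second phase.*

*Let $(\hat X,\hat Y)$ be a function of $(S,A)$. Suppose that $(R,\hat X,\hat Y)$ is within total variation $1/50$ of a triple $(R',X,G(X))$, where $G$ is a random function with values in $\{0,1\}^N$ and:*

*(a) $X$ is independent of $(R',G)$;*

*(b) $G$ can be decoded from $R'$ except with probability $1/50$;*

*(c) for independent copies $X^1,\dots,X^D$ of $X$, independent of $G$, we have $H(G(X^1),\dots,G(X^D)\mid X^1,\dots,X^D)\ge ND/2$.*

*Then every predictor with at most $ND/16$ bits has total excess loss at least $N/4$ in the second phase.*

*Proof.* Let $V=\varphi(R)$ consist of $S$ and the predictor's memory after the first phase. It has at most $ND/8$ bits. The product of the predictor's probabilities is a law for $A$ that depends only on $V$, so its total loss is at least $H(A\mid V)$. The total Bayes loss is $H(A\mid R)$. The excess is therefore at least

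$$I(A;R\mid V)\ \ge\ I(\hat Y;R\mid\hat X,V)\ =\ H(\hat Y\mid\hat X,V)-H(\hat Y\mid\hat X,R).$$

By (b) and Fano's inequality, the last entropy is at most $1+N/25$.

Put $V'=\varphi(R')$, and take the copies in (c) independent of $(R',G)$. By (a), subadditivity and (c),

$$D\,H(G(X)\mid X,V')\ \ge\ H\big(G(X^1),\dots,G(X^D)\mid X^1,\dots,X^D,V'\big)\ \ge\ \frac{ND}{2}-\frac{ND}{8}.$$

Couple the two triples and condition on whether they agree. This gives $H(\hat Y\mid\hat X,V)\ge3N/8-1-N/50$. The excess is thus at least $0.315N-2\ge N/4$. ∎

**Theorem 1.** Both constructions hold a key $X$ and a value $G(X)$ in registers at the end of the first phase. The second phase reads each of their shares by a one-coin sum, which defines $(\hat X,\hat Y)$. We let $S$ list the locations of these shares, an unused team for each, and the anchor roles and last role of every reader.

(i) Let $D=2^w\le1/\varepsilon$, to be fixed below. Choose $t=\Theta(L)$ with $t\ge4L$ and $t-1$ a power of two. The seed contains independent uniform tables $F_1,\dots,F_N:\{0,1\}^w\to\{0,1\}$. The key is $X=(X_1,\dots,X_N)$, and

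$$G(X)=(F_1(X_1),\dots,F_N(X_N)).$$

To compute $F_j(X_j)$ while retaining $X_j$, run through all $x$ with $F_j(x)=1$ and add $\mathbb I[X_j=x]$ to an accumulator modulo 2. This takes $O(wD)$ gates and $w+2$ bits.

We use $\Theta(n/L)$ programs with $\Theta(n/L^2)$ keys each, so $N=\Theta(n^2/L^3)$. The condition $\varepsilon\ge2^{-c\sqrt n}$ ensures that at least one key fits in each program. Theorem 2 applies with $s=O(NLD)$ and has error $o(1)$.

Fix the length of the first phase at 100 times the bound on its expectation. Pad it by letting a single carrier join and leave the scratch hyperedge, which changes no pair entry. The computation is unfinished with probability at most $1/100+o(1)$. In that case $S$ records the failure and the schedule pads to the end. The horizon satisfies $T\le C_1NDL^4$ for a constant $C_1\ge1$.

Condition (a) of Lemma 3 is Theorem 2(ii). Condition (b) holds because $G$ is part of the seed. For (c), $D$ uniform draws from $D$ points contain at least $D/2$ distinct points in expectation, and each distinct point contributes one bit for each table. The total variation error is at most $1/100+o(1)$.

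Take $D$ to be the largest power of two not exceeding $1/(5C_1\varepsilon L^4)$. The variable $S$ has $O(NL^3)$ bits. The condition $\varepsilon\le c(\log n)^{-7}$ makes $\varepsilon L^7$ small, so this is at most $ND/16$.

By Lemma 3, a predictor with at most $ND/16$ bits has total excess at least $N/4>\varepsilon T$ in the second phase. The first phase contributes nonnegative excess. Finally, $ND/16=\Omega(n^2/(\varepsilon L^7))$.

(ii) Now $L=\Theta(\log n)$. Let $t$ be a large constant multiple of $L$. For one key, the seed contains a uniform matrix $F\in\mathbb F_2^{D\times D}$. Use logical bits $x^i_j$ for $i\le D+1$, $j\le D$, and $y^i_j$ for $i,j\le D$. For $i=1,\dots,D$ and, within each $i$, for $j=1,\dots,D$, perform the two checks

$$y^i_{j-1}\oplus y^i_j\oplus F_{ij}x^i_j\qquad\text{and}\qquad x^i_j\oplus x^{i+1}_j.$$

Here $y^i_0$ and terms with $F_{ij}=0$ are omitted. Each bit occurs in at most three checks. We retain $X=x^{D+1}$ and $Y=(y^i_D)_{i\le D}$ and drop every other bit after its last check, so $O(D)$ registers are alive at a time.

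The check values determine a vector $g$ with $Y=FX\oplus g$. The vector $g$ is uniform and independent of $F$, because $X$ and $Y$ are parities of disjoint sets of coins. For any $\xi\in\mathbb F_2^D$, adding $\xi_j$ to every $x^i_j$ and $\sum_{l\le j}F_{il}\xi_l$ to every $y^i_j$ preserves all checks. By Lemma 2, $X$ is therefore uniform given the view and the good event.

Use $\Theta(n/t^{13})$ banks with $\Theta(n/(Dt))$ independent keys each. Let $G$ be the product of their maps $x\mapsto Fx\oplus g$, and let $X$ collect their keys. Then $N=\Theta(n^2/t^{14})$ and $T=O(NDt^{10})$.

Choose $D=\Theta(1/(\varepsilon t^{10}))$ small enough that $\varepsilon T<N/4$. Since $\varepsilon\ge1/n$, the keys fit in their banks. Since $\varepsilon\le(\log n)^{-C}$, the $O(NL^2)$ bits of $S$ are at most $ND/16$. All failure probabilities are $o(1)$.

To obtain (a), replace $X$ by an independent uniform key when the good event fails, and apply Lemma 1(iii). Condition (b) is Lemma 1(ii). For (c), each of $D$ uniform vectors in $\mathbb F_2^D$ lies outside the span of its predecessors with probability at least $1/2$. Its image then contributes $D$ fresh bits. Lemma 3 gives

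$$B>ND/16=\Omega\big(n^2/(\varepsilon L^{24})\big).$$

Hyperedges have $O(L^{13})$ members. ∎

**Corollary 1.** In both constructions, Theorem 2 computes a bit $y$ together with some other outputs. We pad this phase to $n$ times the bound on its expected length, so it finishes with probability $1-o(1)$. We then read the other outputs and all shares of $y$ except the last one, $z$.

The query is the join of an informative reader $v$, from an unused team, into a hyperedge that contains only the carrier of $z$. Its role $a$ has law

$$P_z=\omega\,\delta_{b_{v,z}}+(1-\omega)K_v(\ell_v,\cdot).$$

We will verify two facts:

1. The history and the seed determine $z$ with probability $1-o(1)$.
2. Every $[0,1]$-valued estimate $\hat z$ available to the predictor has $\mathbb E(z-\hat z)^2\ge1/4-o(1)$.

Given $\mathcal F^+$, the seed is independent of the hidden orders, and $a$ depends on these orders only through $z$. Fact 1 and Fano's inequality give

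$$\Lambda(Z)=I(a;z\mid\mathcal F^+)\le H(z\mid\mathcal F^+)=o(1).$$

For a prediction $q$, let $\hat z$ be $[q(b_{v,1})-(1-\omega)K_v(\ell_v,b_{v,1})]/\omega$, clipped to $[0,1]$. Pinsker's inequality gives $\mathrm{KL}(P_z\|q)\ge2\omega^2(z-\hat z)^2$. By Fact 2, the excess risk satisfies

$$\mathbb E\,\mathrm{KL}(P_z\|q)-I(a;z\mid\mathcal F^+)\ge\omega^2/2-o(1).$$

(i) Use one uniform table $F$ on $w=\lceil2c\sqrt n\rceil$ bits, with outputs $X$ and $y=F(X)$. Take $t=\Theta(w)$ with $t\ge2w$. For small $c$, Theorem 2 applies with error $o(1)$, and Fact 1 is immediate.

Let $V$ contain the predictor's memory after the first phase, the structure of the second phase, and the state without its reader-to-carrier entries. In the adaptive version, this part of the state is a function of the stream. Thus $V$ has $2^{c\sqrt n}+O(n^2)=o(2^w)$ bits. In the process of Theorem 2,

$$I(y;V\mid X)=2^{-w}\sum_xI(F(x);V)\le2^{-w}H(V)=o(1).$$

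The estimate $\hat z$ is a randomized function of $V$ and the shares that were read. Given $X$, these shares are independent of $(y,V)$, and $z$ is the XOR of $y$ with $t-1$ of them. By Pinsker's inequality, $z$ is within total variation $o(1)$ of a uniform bit independent of $\hat z$. This proves Fact 2.

(ii) Håstad et al. (1999) show that the assumption yields a polynomial-time generator $\Gamma:\{0,1\}^\kappa\to\{0,1\}^{3\kappa}$ whose output no polynomial-size circuit distinguishes from uniform with non-negligible advantage. We use the commitment of Naor (1991). The seed is a uniform $\rho\in\{0,1\}^{3\kappa}$, the hidden input is $(\xi,y)\in\{0,1\}^{\kappa}\times\{0,1\}$, and the other output is $\Gamma(\xi)\oplus y\rho$.

Choose $\kappa=n^{\Omega(1)}$ so that this circuit has size at most $\sqrt n$, and let $t$ be a large constant multiple of $\log n$. At most $2^{2\kappa}$ strings are XORs of two values of $\Gamma$. Except with probability $2^{-\kappa}$ over $\rho$, the other output therefore determines $y$, which gives Fact 1.

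Given $\rho$ and that output, a polynomial-size circuit can sample the history up to error $o(1)$. It samples the first phase without the input, as in the proof of Theorem 2. It then draws the revealed shares uniformly subject to the known parities and applies (2). The model parameters can be hard-wired to sufficient precision.

Suppose that $\mathbb E(z-\hat z)^2\le1/4-\gamma$ for a constant $\gamma>0$ and infinitely many $n$. Guessing $z=1$ with probability $\hat z$ then predicts $z$, and hence $y$, with constant advantage. This is impossible if $\Gamma(\xi)$ is replaced by a uniform string, so it contradicts the security of $\Gamma$. Fact 2 follows. ∎
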